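# The resolution of boundary-actuated particle swarms: bounds that are sharp up to logarithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how finely a swarm of noninteracting Brownian particles in a reflecting square can be shaped by the row and column actuators of Sinigaglia, Manzoni and Braghin. The inputs take values in $[0,u_{\max}]$ and are otherwise arbitrary in space and time. Let $\mu$ be the diffusion coefficient and let $P=u_{\max}/\mu$ be large. On every horizon longer than a constant times $1/u_{\max}$, the best final Wasserstein error for the worst target lies between constant multiples of $P^{-1/2}$ and $P^{-1/2}\log^3P$. The lower bound already holds for a single point. Thus, up to logarithms, no pattern is harder to form than one dot, although each actuator moves a whole row or column. For a fixed horizon and small $\ell$, the amplitude needed to reach all densities of feature size $\ell$ within a fixed relative $L^2$ error is $\mu\ell^{-2}$, again up to logarithms. The upper bounds come from an open-loop control that cuts the swarm into separated packets and merges them against a wall.

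## I. Introduction

Clouds of passive particles steered by external fields have been proposed for drug delivery and for granular space telescopes. Such particles cannot be addressed individually, and noise degrades a pattern while it is being assembled. A basic design question is how fine a pattern can be formed with actuators of a given strength.

We answer this question for the model of Sinigaglia, Manzoni and Braghin [1]. Actuators line the four sides of a square, and each one pushes all the particles in its row or column. The authors of [1] prove that optimal controls exist and compute them for two targets. They leave controllability open, and they expect closed shapes to be out of reach.

The relevant parameter is the Péclet number $P=u_{\max}/\mu$. A particle diffuses over a distance of order $P^{-1/2}$ while it is carried across the square, so roughly $\sqrt P$ rows can be kept distinct during a crossing. A strategy that assigns one row to each pixel of the target therefore handles about $\sqrt P$ pixels, of side $P^{-1/4}$. We show that the true resolution is $P^{-1/2}$ up to logarithms, and that it is attained within a bounded number of crossing times.

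### A. Literature survey on shaping swarms of particles

When the whole velocity field is the control, Elamvazhuthi, Kuiper, Kawski and Berman [2] prove controllability of the no-flux advection-diffusion equation to regular positive targets. Velocity fields localized in a subdomain are treated by Duprez and Lissy [3], and without diffusion by Duprez, Morancey and Rossi [4]. In these results the control depends on all the space variables. Here each input depends on only one of them.

The row and column layout was used in a discrete model by Bandyopadhyay and Quadrelli [5]. Shahrokhi, Mahadev and Becker [6] arrange finitely many noiseless particles with a shared input. They use wall friction to move the particles one at a time from a staging zone to a build zone. The conveyor of Section IV-C shares their idea of transferring particles along a wall. Our walls are frictionless, and the transfers must run in parallel and tolerate noise.

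Our lower bound is a localized form of Nash's energy argument [7]. For divergence-free drifts in the whole space, Hess-Childs, Raquépas and Rowan [8] prove a sharp version of the underlying principle that stirring cannot prevent spreading. Our drifts are compressible and can press mass against the walls. In the upper bound, we match one marginal and then the conditional laws, following Rosenblatt and Knothe [9], [10].

We know of no earlier bound, upper or lower, on the accuracy attainable in the model of [1] as a function of $u_{\max}$.

### B. Main contributions and paper organization

For large $P$ and the full class of admissible controls of [1], we obtain three results.

1. After one crossing time, no control can concentrate the swarm at the centre of the square on a scale much finer than $P^{-1/2}$.
2. Every target can be reached with Wasserstein error $O(P^{-1/2}\log^3P)$ in time $O(1/u_{\max})$. This construction is the main contribution.
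3. The same threshold governs the worst-case relative $L^2$ error over targets of a given feature size. In particular, closed shapes can be approximated arbitrarily well as $u_{\max}\to\infty$.

Section II recalls the model and gives two estimates. Section III states the main theorems and proves the lower bounds. Section IV builds the control, Section V proves the upper bounds, and Section VI lists what remains open.

## II. Density dynamics: the state problem

Let $\Omega=(0,1)^2$, and write $\|\cdot\|$ for the norm of $L^2(\Omega)$. The density solves

$$
\begin{aligned}
&\partial_tq+\nabla\cdot(-\mu\nabla q+\mathbf vq)=0&&\text{in }\Omega\times(0,T),\\
&(-\mu\nabla q+\mathbf vq)\cdot\mathbf n=0&&\text{on }\partial\Omega\times(0,T),
\end{aligned}\tag{1}
$$

starting from a probability density $q_0\in L^2(\Omega)$. The velocity is

$$
\mathbf v(\mathbf x,t)=\begin{bmatrix}u_4(x_2,t)\,g(x_1)-u_2(x_2,t)\,g(1-x_1)\\ u_1(x_1,t)\,g(x_2)-u_3(x_1,t)\,g(1-x_2)\end{bmatrix}.\tag{2}
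$$

The admissible set $\mathcal U_{ad}$ consists of all Borel controls with $0\le u_i\le u_{\max}$. In [1] the profile is $g(s)=e^{-cs}$. We allow any nonincreasing Lipschitz function $g:[0,1]\to(0,1]$, which covers every $c\ge0$. Put $g_1=g(1)$ and let $\Lambda$ be the Lipschitz constant of $g$. The constants $C$, $T_0$ and $P_0$ depend only on $g$, and $C$ may change from line to line.

Theorems are stated in the original time units. Elsewhere, unless noted, we multiply time by $u_{\max}$. Then $0\le u_i\le1$ and the diffusion coefficient is $\varepsilon=1/P$.

Problem (1) has a unique weak solution $q\in L^2(0,T;H^1(\Omega))$ with $\dot q\in L^2(0,T;H^1(\Omega)^*)$. As in [1], we use the standard fact that $q(t)$ is the density of the reflected diffusion

$$
d\mathbf X=\mathbf v(\mathbf X,t)\,dt+d\mathbf w+d\mathbf k,\qquad \mathbf w=\sqrt{2\varepsilon}\,\mathbf W.\tag{3}
$$

Here $\mathbf W$ is a Brownian motion, and $k_i$ pushes $X_i$ inward only when $X_i\in\{0,1\}$.

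*Remark 1.* This fact needs no continuity of the controls. Girsanov's theorem, applied to two independent reflected Brownian motions, gives a weak solution of (3). Its law up to time $t$ depends only on $q_0$ and the control up to time $t$. Its marginals and $q$ satisfy the same Duhamel formula for the Neumann heat semigroup. They coincide by Gronwall's lemma and the bound $\|\nabla e^{t\Delta}\phi\|_\infty\le Ct^{-1/2}\|\phi\|_\infty$.

To each path of $\mathbf X$ we attach a *nominal position* $\hat{\mathbf X}$, with $\hat{\mathbf X}(0)=\mathbf X(0)$. Its coordinates solve the noiseless reflected equations on $[0,1]$ with drifts

$$
v_1(\hat X_1,X_2(t),t)\qquad\text{and}\qquad v_2(X_1(t),\hat X_2,t).
$$

Thus the nominal position receives the actuator signals seen by the true particle. Define

$$
\Phi(x)=\int_0^x\frac{ds}{g(s)},\qquad L=\Phi(1)\ge1,\qquad y_i=\Phi(\hat X_i).
$$

Note that $1\le\Phi'\le1/g_1$. If $u_2=0$ on $[s,t]$, then

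$$
y_1(t)=\min\Big\{L,\ y_1(s)+\int_s^tu_4(X_2(\tau),\tau)\,d\tau\Big\}.\tag{4}
$$

If instead $u_4=0$, the same formula holds for $\Phi(1-\hat X_1)$ with $u_2$ in place of $u_4$. The vertical coordinate is analogous.

**Lemma 1 (Tracking).** *For $i=1,2$ and every $t$,*
$$|X_i(t)-\hat X_i(t)|\le\operatorname{osc}_{[0,t]}w_i.$$
*Moreover, two noiseless reflected trajectories in $[0,1]$ driven by the same signals keep their order, and their distance does not increase.*

The proof is in Appendix A.

Let $\mathbf x_0=(1/2,1/2)$, and let $B$ be the disc of radius $1/4$ about $\mathbf x_0$.

**Theorem 1 (Interior concentration).** *If $P\ge1$ and $T\ge1/u_{\max}$, then for every $q_0$ and every admissible control,*
$$\|q(T)\|_{L^2(B)}\le C\sqrt P.$$

The proof is in Appendix B.

## III. The resolution problem

### A. Main results

For probability measures on $\bar\Omega$, the Wasserstein distance $W_1$ is the infimum of $\mathbb E|\mathbf X-\mathbf Y|$ over all couplings. Set

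$$\kappa=\frac{\log^3P}{\sqrt P}.$$

**Theorem 2 (Wasserstein resolution).** *There are constants $P_0,T_0,C\ge1$ such that, for $P\ge P_0$, $T\ge T_0/u_{\max}$ and every $q_0$,*

$$
\frac1{C\sqrt P}\ \le\ \sup_\nu\ \inf_{\mathbf u\in\mathcal U_{ad}}W_1\big(q(T),\nu\big)\ \le\ C\kappa .
$$

*The supremum is over all probability measures $\nu$ on $\bar\Omega$.*

The cost functional of [1] measures the final error in $L^2$. For $0<\ell\le1$, let $\mathcal S_\ell$ be the set of probability densities $q_T\in H^1(\Omega)$ with $\ell\|\nabla q_T\|\le\|q_T\|$. We call these the targets of *feature size* $\ell$. Their worst-case relative error is

$$
E(\ell)=\sup_{q_T\in\mathcal S_\ell}\ \inf_{\mathbf u\in\mathcal U_{ad}}\frac{\|q(T)-q_T\|}{\|q_T\|}.
$$

**Theorem 3 ($L^2$ resolution).** *Let $P\ge P_0$, $0<\ell\le1$ and $T\ge T_0/u_{\max}+\ell^2/\mu$. For every $q_0$,*

$$E(\ell)\ge1-C\ell\sqrt P.$$

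*If in addition $\ell\ge C\kappa$, then*

$$E(\ell)\le C(\kappa/\ell)^{1/3}.$$

**Corollary 1 (Actuator sizing).** *Fix $\mu,T>0$, $q_0$ and a tolerance $\eta\in(0,1)$. For all sufficiently small $\ell$, the infimum $u_*$ of the amplitudes $u_{\max}$ for which $E(\ell)\le\eta$ satisfies*

$$C_\eta^{-1}\,\mu\ell^{-2}\le u_*\le C_\eta\,\mu\ell^{-2}\log^6(1/\ell),$$

*where $C_\eta$ depends only on $g$ and $\eta$.*

*Proof.* The error $E(\ell)$ is nonincreasing in $u_{\max}$. Apply Theorem 3 with $P=C_\eta^{-1}\ell^{-2}$ and with $P=C_\eta\ell^{-2}\log^6(1/\ell)$, taking $C_\eta$ large. Its hypotheses hold once $\ell$ is small. ∎

*Remark 2 (Closed shapes).* Smooth probability densities are dense among those in $L^2$, and each belongs to $\mathcal S_\ell$ for all small $\ell$. So, for fixed $\mu$ and $T$, every $L^2$ target, including a ring, is approached as $u_{\max}\to\infty$. Our controls use finer spatial detail and faster switching as $P$ grows. The conclusion therefore does not cover a fixed discretization, such as the ten basis functions per side used in the simulations of [1].

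*Remark 3 (Comparison with full actuation).* Let $\rho(\mathbf x)=\int e^{-P|\mathbf x-\mathbf y|}Z(\mathbf y)^{-1}d\nu(\mathbf y)$, where $Z(\mathbf y)$ normalizes the kernel on $\Omega$. Then $W_1(\rho,\nu)\le C/P$. Moreover, $\rho$ is the equilibrium for the drift $\mu\nabla\log\rho$, whose speed is at most $u_{\max}$. On long horizons, restricting the drift to the form (2) thus worsens the resolution from $O(P^{-1})$ to about $P^{-1/2}$.

### B. Proof of the lower bounds

By Theorem 1 and the Cauchy–Schwarz inequality, the disc of radius $r\le1/4$ about $\mathbf x_0$ carries mass at most $Cr\sqrt P$. This is at most $1/2$ when $r$ is a small multiple of $P^{-1/2}$. The $W_1$ distance from $q(T)$ to the point mass at $\mathbf x_0$ is then at least $r/2$. This proves the lower bound in Theorem 2.

For Theorem 3, fix a smooth probability density $\phi$ supported in the unit disc. Put

$$r=\ell\,\frac{\|\nabla\phi\|_{L^2(\mathbb R^2)}}{\|\phi\|_{L^2(\mathbb R^2)}},\qquad q_T(\mathbf x)=r^{-2}\phi\Big(\frac{\mathbf x-\mathbf x_0}r\Big).$$

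If $r>1/4$, the claimed bound is trivial for large $C$. Otherwise $q_T\in\mathcal S_\ell$ is supported in $B$, and $\|q_T\|\ge1/(C\ell)$. Hence

$$\|q(T)-q_T\|\ge\|q_T\|-C\sqrt P\ge(1-C\ell\sqrt P)\,\|q_T\|.\qquad∎$$

## IV. Construction of the control

The control distributes the swarm among thin vertical lanes and cuts the content of each lane into small packets. It then delivers the packets to prescribed heights, in all lanes at once.

The main difficulty is the cutting. A particle near the edge of an actuated strip receives only part of the intended displacement, and it may end far from its destination. The strips are only logarithmically wider than the noise, whereas we can afford to lose only a fraction of about $P^{-1/2}$ of the swarm. We therefore clear the cutting lines of particles before using them.

### A. Scales and strokes

Set

$$
T_0=\frac{20L}{g_1},\qquad \sigma=\frac4{g_1}\sqrt{T_0\,\varepsilon\log(4P)},\qquad R=\lceil\log_2P\rceil+1,
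$$

$$
h=24R^2\sigma,\qquad \beta=6h\sigma\sqrt P .
$$

Choose $P_0\ge3$ so large that, for $P\ge P_0$,

$$h\le g_1/20,\qquad g_1Re^{-\Lambda T_0}\ge3.\tag{5}$$

Then $g_1h\ge3\sigma$ and $\varepsilon\le\sigma\le h\le\beta\le C\kappa$.

Let $\mathcal G$ be the event that $\operatorname{osc}_{[0,T_0]}w_i<g_1\sigma$ for $i=1,2$. The Brownian maximal inequality gives

$$\mathbb P(\mathcal G^c)\le4\exp\Big(-\frac{g_1^2\sigma^2}{16\varepsilon T_0}\Big)=\varepsilon.$$

On $\mathcal G$, Lemma 1 yields

$$|X_i-\hat X_i|<\sigma,\qquad|\Phi(X_i)-y_i|<\sigma\qquad\text{throughout }[0,T_0].\tag{6}$$

We label columns by $\Phi(x_1)$ and rows by $\Phi(x_2)$. A *stroke* is a time interval on which one input is constant in time and the other three vanish. Inputs are zero wherever they are not specified.

To *push a set of rows by $a$* means to set $u_4=1$ on those rows for time $a$. By (4), this leaves $y_2$ unchanged and increases $y_1$ by an amount in $[0,a]$. On $\mathcal G$, provided the nominal position does not reach the right wall, this amount is

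- equal to $a$ if $(y_2-\sigma,y_2+\sigma)$ is contained in the set;
- zero if that interval is disjoint from the set.

To *lift a set of columns by $a$* is the corresponding operation with $u_1$.

Let $\lambda_j=4jh$ for all integers $j\ge1$ with $\lambda_j+3h\le L$. *Lane* $j$ consists of a *feed half*, the columns $[\lambda_j-h,\lambda_j+h)$, and a *storage half*, the columns $[\lambda_j+h,\lambda_j+3h)$. Put $a_j=\Phi^{-1}(\lambda_j)$. Every point of $[0,1]$ is within $7h$ of some $a_j$.

Let $N=\lceil2L/(3h)\rceil$. A particle is *in packet $(j,k)$* if $1\le k\le N$ and

$$
\lambda_j\le y_1\le\lambda_j+h/4,\qquad(k-1)h+R\sigma\le L-y_2\le kh-R\sigma.\tag{7}
$$

Packets are thus numbered from the top, with gaps between them.

### B. Cutting the swarm into packets

**Lemma 2 (Packet formation).** *Suppose the control is fixed up to time $t_0\le T_0-3L$. Let $J$ be a lane index determined by the history up to $t_0$, with $\mathbb P(y_1(t_0)\ne\lambda_J)\le p$. The control can be continued for a time at most $3L$ so that an integer random variable $K$, determined by the history up to the end of this continuation, has the following properties:*

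1. *$\mathbb P(K=k\mid J)\le\beta$ for every $k$.*
2. *With probability at least $1-3p-4\varepsilon$, the particle ends in packet $(J,K)$.*

*Proof.* Let $\mathcal E=\mathcal G\cap\{y_1(t_0)=\lambda_J\}$, so that $\mathbb P(\mathcal E^c)\le p+\varepsilon$.

**Step 1: spreading each lane.** Apply $u_3\equiv1$ for time $L$. Then $y_2=0$ at time $t_1=t_0+L$. Next apply, for time $L$,

$$u_1(x_1)=\frac12+\frac{x_1-a_j}{6\sigma}\qquad\text{on each interval }|x_1-a_j|\le\sigma.$$

These intervals are disjoint and lie inside $(0,1)$, and $u_1\in[1/3,2/3]$ on them. On $\mathcal E$, the coordinate $X_1$ stays in the interval about $a_J$, with no drift and no reflection. Hence, on $\mathcal E$, the stroke ends with $y_2=H\in[L/3,2L/3]$, where

$$H=\frac L2+\frac1{6\sigma}\int_{t_1}^{t_1+L}\big(X_1(t_1)-a_J+w_1(t)-w_1(t_1)\big)\,dt.$$

We use this formula to define $H$ on the whole probability space. Given the history up to $t_1$, it is Gaussian with variance $\varepsilon L^3/(54\sigma^2)$. Its conditional density is therefore at most $3\sigma\sqrt P$.

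**Step 2: opening the gaps.** The idea is to push the particles near a cutting line to the right, and then lift only those that have moved farthest. Define

$$d(y)=\operatorname{dist}(y,L-h\mathbb Z),\qquad\rho_r=(3R-2r)\sigma,\qquad S_r=6r(r+1)\sigma.$$

For $r=1,\dots,R-1$, round $r$ consists of two strokes:

- Push the rows $\{d\le\rho_r-\sigma\}$ by $S_r-S_{r-1}=12r\sigma$.
- Lift the columns $\bigcup_j[\lambda_j+e_r,\lambda_j+h]$ by $\theta_r$.

The deterministic parameters

$$e_r\in S_{r-1}+\{2\sigma,5\sigma,8\sigma,11\sigma\},\qquad\theta_r\in\{0,6R\sigma,12R\sigma,18R\sigma\}$$

will be chosen in Step 3. The pushes total at most $h/4$ and the lifts at most $h$. So, on $\mathcal E$, the nominal position meets no wall during these rounds. Steps 1 and 2 together last at most $3L$.

Let $H_r$ be the value of $y_2$ at the start of round $r$, and let $H_R$ be its final value. Let $D_r$ be the value of $y_1-\lambda_J$ after the push of round $r$, with $D_0=0$. Put $A_r=\{d(H_r)<\rho_r\}$.

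On $\mathcal E$ we have $0\le D_r\le S_r$, and

$$
\begin{aligned}
D_r<e_r-\sigma&\ \Longrightarrow\ H_{r+1}=H_r,\\
D_r>e_r+\sigma&\ \Longrightarrow\ H_{r+1}=H_r+\theta_r.
\end{aligned}\tag{8}
$$

In particular, $D_r\le S_{r-1}$ implies $H_{r+1}=H_r$. We claim that on $\mathcal E$, for $1\le r\le R-1$:

**(a)** $A_{r+1}$ implies $A_r$.

**(b)** $d(H_r)<\rho_{r+1}$ implies $D_r\ge S_{r-1}+12\sigma$.

For (a), suppose $d(H_r)\ge\rho_r$. The particle receives no push in round $r$, so $D_r\le S_{r-1}$. Hence $H_{r+1}=H_r$, and $A_{r+1}$ fails.

For (b), note that its hypothesis ensures a full push in round $r$, because $\rho_{r+1}=\rho_r-2\sigma$. This proves (b) for $r=1$. Assume (b) for some $r\le R-2$, and suppose $d(H_{r+1})<\rho_{r+2}$. If $D_r\le S_{r-1}$, then $H_r=H_{r+1}$, and (b) for $r$ gives a contradiction. So $D_r>S_{r-1}$, and the full push of round $r+1$ yields

$$D_{r+1}>S_{r-1}+12(r+1)\sigma=S_r+12\sigma.$$

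This proves (b).

**Step 3: choosing the parameters.** Once the control is fixed through the push of round $r$, so is the law of $(H_r,D_r)$.

The four events $\{|D_r-e|\le\sigma\}$, one for each allowed value $e$ of $e_r$, are disjoint. The four events $\{d(H_r+\theta)<\rho_{r+1}\}$ are disjoint too, since distinct allowed values of $\theta$ differ by at least $6R\sigma>2\rho_{r+1}$ modulo $h$. We can therefore choose $e_r$ and $\theta_r$ so that each of

$$A_r\cap\{|D_r-e_r|\le\sigma\},\qquad A_r\cap\{d(H_r+\theta_r)<\rho_{r+1}\}\tag{9}$$

has probability at most $\mathbb P(A_r)/4$.

On $\mathcal E\cap A_{r+1}$ we cannot have $D_r<e_r-\sigma$. Otherwise $H_r=H_{r+1}$, and (b) would give $D_r\ge S_{r-1}+12\sigma>e_r$. By (a) and (8), the two events in (9) therefore cover $\mathcal E\cap A_{r+1}$. Thus

$$\mathbb P(A_{r+1})\le\tfrac12\mathbb P(A_r)+p+\varepsilon,$$

and so

$$\mathbb P(A_R)\le2^{1-R}+2(p+\varepsilon)\le2p+3\varepsilon.$$

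Finally, let $\Theta$ be the integral of $u_1(X_1(t),t)$ over the rounds of Step 2. It always lies in $[0,h]$. Set

$$K=\lceil(L-H-\Theta)/h\rceil.$$

The event $\{K=k\}$ confines $H$ to a deterministic interval of length $2h$. The density bound of Step 1 then gives property 1. On $\mathcal E\setminus A_R$ we have $H_R=H+\Theta\in[L/3,2L/3+h]$ and $d(H_R)\ge R\sigma$, so the particle is in packet $(J,K)$. This gives property 2. ∎

### C. Delivering the packets

Let $M=\lfloor L/h\rfloor$, and define levels $b_1<\dots<b_M$ by

$$\Phi(1-b_m)=(M+1-m)h.$$

Every point of $[0,1]$ is within $h$ of a level.

**Lemma 3 (Wall conveyor).** *For each lane $j$, let $m_j:\{1,\dots,N\}\to\{1,\dots,M\}$ be nondecreasing. There is a control of duration at most $10L/g_1$ with the following effect when it is run within $[0,T_0]$. On $\mathcal G$, a particle that starts in packet $(j,k)$ ends with $y_1$ increased by $2h$ and with $\hat X_2=b_{m_j(k)}$.*

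*Proof.* All lanes share $N+M$ cycles, each made of three strokes:

- an upward stroke ($u_1$) of duration $2h/g_1$;
- a downward stroke ($u_3$) of duration $h$;
- a transfer stroke of duration $2h$, with $u_4=1$ on $\{x_2\ge1-2\sigma\}$.

Since $N+M\le2L/h$, the total duration is at most $10L/g_1$. The first two strokes can be programmed separately in each lane.

**The program of lane $j$.** Introduce markers $z_0,\dots,z_N$. They start at the heights $\Phi^{-1}(L-kh)$ and follow the noiseless reflected vertical motion of the feed half.

For $m=1,\dots,M$ in turn, the lane performs one *feed cycle* for each $k\in m_j^{-1}(m)$, in increasing order, and then one *advance cycle*. Since $m_j$ is nondecreasing, the feed cycles occur in the order $k=1,\dots,N$.

- In feed cycle $k$, the input $u_1$ is constant on the feed half and brings $z_k$ to the top wall exactly at the end of the upward stroke. Call this time $\tau_k$. The downward stroke uses $u_3=1$ on the feed half, unless $k$ is the last element of $m_j^{-1}(m)$, in which case the lane rests.
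- In an advance cycle, the only vertical action is $u_3=1$ on the storage half during the downward stroke.

Let $\tau_0$ be the starting time.

**Admissibility.** Before feed cycle $k$, the marker $z_{k-1}$ has undergone at most one active downward stroke since it was at the top. So $1-z_{k-1}\le h$. By Lemma 1, also $z_{k-1}-z_k\le h$. Hence $L-\Phi(z_k)\le2h/g_1$, and the required value of $u_1$ lies in $[0,1]$.

Similarly, $z_0\ge1-h$ at all times, and $z_0-z_N$ does not increase. By (5),

$$z_N\ge\Phi^{-1}(L/3-h)-h>0,$$

so no marker meets the bottom wall.

**Separation.** While no reflection acts, Gronwall's lemma shows that the distance between two trajectories of the feed half is at least $e^{-\Lambda T_0}$ times its initial value.

It follows by induction that $z_k<1$ before $\tau_k$. Indeed, if this holds for $k-1$, then $z_k<z_{k-1}$ up to and including $\tau_{k-1}$. After that time, $z_k$ does not rise until feed cycle $k$.

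Consequently, a trajectory that starts above $z_N$ and at least $g_1R\sigma$ below $z_k$ is, at time $\tau_k$, at distance at least

$$g_1R\sigma e^{-\Lambda T_0}\ge3\sigma\tag{10}$$

from the top wall. It does not rise again before feed cycle $k+1$.

**Motion of a particle.** Work on $\mathcal G$, and take a particle in packet $(j,k^*)$. Put $m=m_j(k^*)$. By (6), until a transfer acts on it, the particle stays in the feed half, and $\hat X_2$ follows the same dynamics as the markers. By (7), $\hat X_2$ starts above $z_{k^*}$ and at least $g_1R\sigma$ below every $z_k$ with $k<k^*$. By (6) and (10), no transfer before feed cycle $k^*$ affects the particle.

At time $\tau_{k^*}$, order preservation gives $\hat X_2=1$. The same holds at $\tau_k$ for each later $k\in m_j^{-1}(m)$. If $k$ is not the last element of this set, the downward stroke makes $1-\hat X_2\ge g_1h\ge3\sigma$, so the transfer misses the particle. If $k$ is the last element, then $\hat X_2=1$ during the transfer, and $y_1$ increases by exactly $2h$.

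The particle is now in the storage half. It receives the $M+1-m$ remaining advances, each of which increases $\Phi(1-\hat X_2)$ by $h$. The first comes before the next transfer, so the particle is never transferred again. It ends with $\hat X_2=b_m$. ∎

## V. Accuracy of the control

### A. Coupling the swarm to the target

For a density $f$, write $\bar f(x_1)=\int_0^1f(x_1,x_2)\,dx_2$.

**Lemma 4 (Coupling).** *Let $P\ge P_0$. For every initial density and every probability measure $\nu$ on $\bar\Omega$, there are an admissible control on $[0,T_0]$ and a coupling of $\mathbf X(T_0)$ with $\mathbf Y\sim\nu$ such that*

$$\mathbb E|\mathbf X(T_0)-\mathbf Y|\le C\kappa.\tag{11}$$

*If $\nu$ has a density $f$ with $\bar f\ge\gamma$ and $f\ge\gamma\bar f$ for some $\gamma\in(0,1]$, then also*

$$\mathbb P\big(|\mathbf X(T_0)-\mathbf Y|>C\kappa/\gamma\big)\le20\varepsilon.\tag{12}$$

*Proof.* We first record a rounding estimate. Let $Q$ be the quantile function of a probability measure on $[0,1]$, extended by $Q(s)=Q(1)$ for $s>1$. Let $K$ be an integer random variable whose atoms are at most $\beta$, and put $s_k=\mathbb P(K\le k)$. Given $K$, draw $V$ uniformly in $[s_{K-1},s_K]$. Then $V$ is uniform on $[0,1]$, and

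$$0\le Q(s_K)-Q(V)\le Q(V+\beta)-Q(V).\tag{13}$$

The right side has expectation at most $\beta$. If the measure has density at least $\gamma$, then $Q$ is $1/\gamma$-Lipschitz, and the right side is at most $\beta/\gamma$.

The control has four stages.

**Stage 1: packets in one lane.** Apply $u_2\equiv1$ for time $L$, then $u_4\equiv1$ for time $\lambda_1$. By (4), $y_1=\lambda_1$ surely. Apply Lemma 2 with $p=0$, and call the resulting index $K'$. The particle is in packet $(1,K')$ with probability at least $1-4\varepsilon$.

**Stage 2: choosing the lane.** Let $Q$ be the quantile function of the first marginal of $\nu$, and put $s_k=\mathbb P(K'\le k)$. For each integer $k$, choose a lane $j(k)$ with $|a_{j(k)}-Q(s_k)|\le7h$. Set $J=j(K')$.

Apply $u_2\equiv1$ for time $L$. Then, for time $L$, apply

$$u_4=\lambda_{j(k)}/L\quad\text{on the rows }[L-kh,\,L-(k-1)h),\qquad1\le k\le N.$$

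By (6) and (7), a particle from packet $(1,k)$ stays in the $k$th of these strips. So $y_1=\lambda_J$ with probability at least $1-5\varepsilon$.

Let $V'$ be the uniform variable associated with $K'$ as in (13), and set $Z_1=Q(V')$. Using independent randomness, draw $Z_2$ from the conditional law of $\nu$ given the first coordinate $Z_1$. Then $\mathbf Z\sim\nu$ and

$$|a_J-Z_1|\le7h+Q(V'+\beta)-Q(V').\tag{14}$$

Let $Q_j$ be the quantile function of $Z_2$ given $J=j$.

**Stage 3: packets in all lanes.** Apply Lemma 2 with $p=5\varepsilon$, and call the resulting index $K$. The particle is in packet $(J,K)$ with probability at least $1-19\varepsilon$.

**Stage 4: choosing the height.** Put $s_k^j=\mathbb P(K\le k\mid J=j)$. Let $m_j(k)$ be the smallest index of a level nearest to $Q_j(s_k^j)$. This map is nondecreasing in $k$. For lanes of probability zero, take $m_j\equiv1$. Apply Lemma 3.

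The four stages last at most $10L+10L/g_1\le T_0$. We then leave the actuators off until $T_0$, which does not move the nominal position. With probability at least $1-20\varepsilon$,

$$|X_1(T_0)-a_J|\le3h,\qquad|X_2(T_0)-Q_J(s_K^J)|\le2h.\tag{15}$$

**The coupling.** Given $(J,K)$, draw $V$ uniformly in $[s_{K-1}^J,s_K^J]$, and set $Y_2=Q_J(V)$. Then $(J,Y_2)$ has the law of $(J,Z_2)$. Draw $Y_1$ from the conditional law of $Z_1$ given $(J,Z_2)$, evaluated at $(J,Y_2)$. Now $(J,\mathbf Y)$ has the law of $(J,\mathbf Z)$, and in particular $\mathbf Y\sim\nu$. When (15) holds,

$$|\mathbf X(T_0)-\mathbf Y|\le5h+|a_J-Y_1|+\big(Q_J(s_K^J)-Q_J(V)\big).$$

The middle term has the law of the left side of (14). The last term is bounded by (13), applied conditionally on $J$. Their expectations sum to at most $7h+2\beta$. Since $\Omega$ is bounded, (11) follows.

Under the additional hypothesis, the first marginal of $\nu$ has density at least $\gamma$. So does the law of $Z_2$ given $J=j$, because it is a mixture of the conditional densities $f(x_1,\cdot)/\bar f(x_1)$. The last two terms then sum to at most $7h+2\beta/\gamma$ almost surely, which proves (12). ∎

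Every choice above depends only on laws of random variables, so the control is deterministic and open-loop. It consists of $O(\sqrt P)$ strokes.

### B. Proof of the upper bounds

For Theorem 2, leave the actuators off until $T_0$ rescaled time units remain, and then apply (11).

For Theorem 3, let $q_T\in\mathcal S_\ell$ and set

$$\gamma=(\kappa/\ell)^{1/3},\qquad r=\gamma\ell,\qquad f=(1-2\gamma)q_T+\gamma\bar q_T+\gamma.$$

The hypothesis $\ell\ge C\kappa$ lets us assume that $\gamma$ is smaller than any fixed constant. Then $f$ is a probability density with $\bar f=(1-\gamma)\bar q_T+\gamma$, so $\bar f\ge\gamma$ and $f\ge\gamma\bar f$. Since $1\le\|\bar q_T\|\le\|q_T\|$,

$$\|f\|\le\|q_T\|,\qquad\|f-q_T\|\le4\gamma\|q_T\|.\tag{16}$$

After an initial idle period, apply Lemma 4 with target $f$, and let $\mathbf X^*$ be the position it produces. Then switch the actuators off for the final time $r^2/\mu$, in original units. The assumption on $T$ leaves room for this schedule. By (12), outside an event of probability at most $20\varepsilon$,

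$$|\mathbf X^*-\mathbf Y|\le C\kappa/\gamma=C\gamma r\le r.$$

Take $\phi\in L^2(\Omega)$ with $\|\phi\|=1$, and put $\psi=e^{r^2\Delta}\phi$, with Neumann conditions. Then

$$\int_\Omega\big(q(T)-e^{r^2\Delta}f\big)\phi=\mathbb E\big[\psi(\mathbf X^*)-\psi(\mathbf Y)\big].\tag{17}$$

The function $\psi$ is the convolution of the even periodic extension of $\phi$ with $G_r(\mathbf x)=(4\pi r^2)^{-1}e^{-|\mathbf x|^2/(4r^2)}$. For $|\mathbf e|\le r$ we have $|\nabla G_r(\mathbf x+\mathbf e)|\le Cr^{-1}G_{2r}(\mathbf x)$. Therefore

$$|\psi(\mathbf x)-\psi(\mathbf y)|\le C\,\frac{|\mathbf x-\mathbf y|}r\,\big(e^{4r^2\Delta}|\phi|\big)(\mathbf y)\qquad\text{for }|\mathbf x-\mathbf y|\le r.$$

Also $\|\psi\|_\infty\le C/r$. The absolute value of (17) is thus at most

$$C\gamma\int_\Omega f\,e^{4r^2\Delta}|\phi|+\frac{C\varepsilon}r\le C\gamma\|q_T\|,$$

where we used $\varepsilon/r\le\kappa/r=\gamma^2$. Taking the supremum over $\phi$ gives

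$$\|q(T)-e^{r^2\Delta}f\|\le C\gamma\|q_T\|.$$

Finally, the spectral theorem and the inequality $1-e^{-s}\le\sqrt s$ give

$$\|e^{r^2\Delta}q_T-q_T\|\le r\|\nabla q_T\|\le\gamma\|q_T\|.$$

Combining these two bounds with (16) yields $\|q(T)-q_T\|\le C\gamma\|q_T\|$. ∎

## VI. Conclusions

At large Péclet number, and after a bounded number of crossing times, the actuators of [1] have worst-case resolution $\sqrt{\mu/u_{\max}}$ up to logarithmic factors. A better optimizer, a finer control basis or a longer horizon cannot improve this exponent. Halving the feature size requires about four times the amplitude.

Three questions remain open. We do not know whether the factor $\log^3P$ can be removed. The lower bounds use concentrated targets, so targets of uniformly bounded density may admit a finer resolution. Finally, our upper bounds concern the final time only, and we have not determined the amplitude needed to maintain a pattern.

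## Appendix

### A. Proof of Lemma 1

By (2), $v_i$ is nonincreasing in $x_i$. Suppose $X_i(t)>\hat X_i(t)$, and let $s<t$ be the last time at which the two agree. On $(s,t]$ we have $X_i>0$ and $\hat X_i<1$. So reflection can only lower $X_i$ and only raise $\hat X_i$. The drift of $X_i$ is also at most that of $\hat X_i$. Hence

$$X_i(t)-\hat X_i(t)\le w_i(t)-w_i(s).$$

The case $X_i(t)<\hat X_i(t)$ is symmetric.

For two noiseless trajectories, the same argument shows that their distance is nonincreasing on every interval where they differ. In particular, once they meet they stay together. ∎

### B. Proof of Theorem 1

In rescaled time we have $T\ge1$, $|\mathbf v|\le\sqrt2$ and $|\partial_iv_i|\le2\Lambda$. We use Nash's inequality on the square,

$$\|f\|^4\le C\|f\|_{L^1}^2\big(\|\nabla f\|^2+\|f\|^2\big),\qquad f\in H^1(\Omega).\tag{18}$$

We also use an elementary comparison. Suppose $F\ge0$ is absolutely continuous and $F'\le-aF^2+bF+d$ on an interval of length $\tau$, where $a,b>0$ and $d\ge0$. Then, at the right endpoint,

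$$F\le\max\big\{4b/a,\ 2\sqrt{d/a},\ 2/(a\tau)\big\}.\tag{19}$$

Indeed, $F'\le-aF^2/2$ whenever $F$ exceeds the first two quantities.

**Global bound.** Testing (1) with $q$ gives

$$\frac d{dt}\|q\|^2=-2\varepsilon\|\nabla q\|^2+2\int_\Omega q\,\mathbf v\cdot\nabla q\le-\varepsilon\|\nabla q\|^2+2P\|q\|^2.$$

Since $\|q\|_{L^1}=1$, (18) and (19) yield

$$\|q(t)\|^2\le CP^2\qquad\text{for }t\ge1/2.\tag{20}$$

**Interior bound.** On $[T-1/24,T]$ we use a cutoff that shrinks faster than the drift can move mass:

$$\zeta=\big(\tfrac38+3(T-t)-|\mathbf x-\mathbf x_0|\big)_+,\qquad\chi=\zeta^2,\qquad f=\chi q.$$

Then $f\in H_0^1(\Omega)$ for almost every $t$, and $\|f\|_{L^1}\le1$. Testing (1) with $\chi^2q$ gives

$$
\begin{aligned}
\frac12\frac d{dt}\|f\|^2={}&-\varepsilon\|\nabla f\|^2+\int_\Omega f\,\mathbf v\cdot\nabla f\\
&+\int_\Omega q^2\big(\varepsilon|\nabla\chi|^2+\chi\,\partial_t\chi+\chi\,\mathbf v\cdot\nabla\chi\big).
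\end{aligned}
$$

Each $v_i$ is Lipschitz in $x_i$, however rough the controls are. Integrating by parts along rows and columns therefore bounds the first integral by $2\Lambda\|f\|^2$. The bracket in the second integral is at most

$$4\varepsilon\zeta^2-6\zeta^3+2\sqrt2\,\zeta^3\le4\varepsilon\zeta^2-3\zeta^3\le2\varepsilon^3.$$

By (18) and (20), the function $F=\|f\|^2$ satisfies

$$F'\le-\varepsilon F^2/C+CF+C\varepsilon.$$

Now (19) gives $F(T)\le CP$. Since $\chi(\cdot,T)\ge1/64$ on $B$, the theorem follows. ∎
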